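# Adding Edges to Bound the Diameter: The Approximation Threshold Is 4 ln n

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the problem of adding as few links as possible to an undirected $n$-vertex network, with unit link costs and lengths, so that its diameter becomes at most $d$. Dodis and Khanna gave an $O(\log n\log d)$-approximation. Bilò, Gualà and Proietti improved this to $O(\log n)$, which is optimal up to a constant factor unless P = NP.

We determine the constant. For every fixed $\varepsilon>0$, we give a deterministic polynomial-time $(4+\varepsilon)\ln n$-approximation algorithm that works for all $d$. We also show that a ratio of $(4-\varepsilon)\ln n$ is NP-hard to achieve for every fixed $d\ge 11$.

The algorithm allows a separate distance bound for each pair of vertices. In directed networks it gives the ratio $(6+\varepsilon)\ln n$, which we do not claim to be tight.

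## 1 Introduction

Suppose that some points of a network are too many hops apart, and that a new link can be installed between any two points at the same price. The cheapest repair is described by the following problem.

> **Problem:** Diameter-$d$
>
> **Instance:** An undirected graph $G=(V,E)$ on $n$ vertices and a positive integer $d$.
>
> **Goal:** Find a smallest set $F$ of non-edges of $G$ for which $G+F=(V,E\cup F)$ has diameter at most $d$.

For Set Cover, the best polynomial-time approximation ratio is known together with its leading constant [5, 8]. This paper gives an equally precise answer for Diameter-$d$.

**Related Work:** Li, McCormick and Simchi-Levi [11] related the approximability of Diameter-$d$ to that of Dominating Set. Dodis and Khanna [6] extended the resulting $\Omega(\log n)$ hardness to all $d\ge2$ and gave an $O(\log n\log d)$-approximation, for directed graphs as well. They observed that, at the price of tripling the solution, every pair can be served either by a single new edge or by a path through one fixed root. They then turned a fractional solution into an instance of Hitting Set. We use both ideas.

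The best previous result that we know of is the $O(\log n)$-approximation of Bilò, Gualà and Proietti [1]. It settles the order of growth of the optimal ratio, but not the constant.

Our reduction builds on the Set Cover lower bounds of Lund and Yannakakis [12], Feige [8], Moshkovitz [13], and Dinur and Steurer [5]. Partition systems and the analysis of colliding labels come from this line of work. High-girth versions of Label Cover were used for spanner lower bounds by Dinitz, Kortsarz and Raz [4].

**Our Results:** The following two theorems show that, unless P = NP, the threshold for Diameter-$d$ is $4\ln n$.

**Theorem 1.1** *For every fixed $\varepsilon>0$, Diameter-$d$ has a deterministic polynomial-time $(4+\varepsilon)\ln n$-approximation algorithm. The bound $d$ may be part of the input.*

**Theorem 1.2** *For every fixed $\varepsilon>0$ and every fixed $d\ge11$, it is NP-hard to approximate Diameter-$d$ within $(4-\varepsilon)\ln n$.*

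| | Ratio | Hardness |
|---|---|---|
| [6, 11] | $O(\log n\log d)$ | $\Omega(\log n)$ |
| [1] | $O(\log n)$ | $\Omega(\log n)$ |
| This paper | $(4+\varepsilon)\ln n$ | $(4-\varepsilon)\ln n$ for $d\ge11$ |

*Figure 1: Bounds for undirected Diameter-$d$.*

The constant arises as $2+2$. There are about $n^2$ pairs, so serving those that need a single new edge costs a factor of $2\ln n$. Serving the others through the root costs another $2\ln n$. For the algorithm, we show that one edge to the root per optimal edge essentially suffices, although each optimal edge has two endpoints. For the lower bound, we construct instances in which the intended solution does both jobs with the same edges, while any other solution must pay for them separately. The best constant for each fixed $d$ between 2 and 10 remains open.

## 2 Preliminaries

We write $\mathrm{dist}(u,v,H)$ for the distance in a graph $H$, and OPT for the size of an optimal solution. We need three known results.

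**Lemma 2.1 (Chvátal [3])** *For a weighted Hitting Set instance with $M$ sets, the greedy algorithm finds a solution of cost at most $1+\ln M$ times that of any fractional solution.*

A *Label Cover* instance consists of a bipartite multigraph with sides $X$ and $Y$, a probability distribution on its edges, an alphabet $\Sigma=\{1,\dots,|\Sigma|\}$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling satisfies $e=(x,y)$ if $\pi_e$ sends the label of $x$ to the label of $y$. The *value* is the largest probability with which a labeling satisfies a random edge.

**Theorem 2.2 (Dinur and Steurer [5, Corollary 1.4])** *For every constant $c>0$, it is NP-hard to decide whether a Label Cover instance of size $N$, with alphabet size at most $N$, has value $1$ or value at most $(\log N)^{-c}$.*

We take $c=5$, discard edges of probability zero, and normalize the instance in two ways.

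- Split each edge into $N$ parallel copies. On the $i$-th copy, send all unmapped labels to a new label $\bot_i$. The maps become total, and the value grows by at most $1/N$.
- Split each $x\in X$ of marginal probability $\mu(x)$ into $\lceil N^2\mu(x)\rceil$ equally likely clones. The value is unchanged, and every left vertex now has probability at most $(1+o(1))/|X|$.

A function $f:\Sigma\to\{1,\dots,K\}$ *avoids* a function $\varphi:\Gamma\to\{1,\dots,K\}$, where $\Gamma\subseteq\Sigma$, if $f(\sigma)\ne\varphi(\sigma)$ for all $\sigma\in\Gamma$.

**Lemma 2.3 (Naor, Schulman and Srinivasan [14])** *Fix $K\ge2$. Given $\Sigma$ and $s\ge2$, one can construct in time $\mathrm{poly}(|\Sigma|,2^s)$ a family $\mathcal H$ of at most $|\Sigma|\,2^{O(\log^2s)}e^{s/(K-1)}$ functions such that every $\varphi$ with $|\Gamma|\le s$ is avoided by a member of $\mathcal H$.*

**Proof.** We recall their construction. Put $k=\lceil\log_2s\rceil$ and $s'=\lceil s/k\rceil$. On a domain of size $s^2$ there are $2^{O(s)}$ functions $\varphi$ with $|\Gamma|\le s'$. A random function avoids each of them with probability at least $e^{-s'/(K-1)}$. Repeated use of conditional expectations therefore gives a family $\mathcal H_0$ of size $O(s)e^{s'/(K-1)}$ that handles all of them.

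Take a prime $P$ with $|\Sigma|<P\le2|\Sigma|$. If $|\Gamma|\le s$, some map $\sigma\mapsto(a\sigma\bmod P)\bmod s^2$ is injective on $\Gamma$ [10]. Its range can be cut into $k$ intervals, each containing at most $s'$ images of elements of $\Gamma$. Form $\mathcal H$ by trying every $a$, every such cutting, and every choice of a member of $\mathcal H_0$ for each interval. ∎

## 3 A $(4+\varepsilon)\ln n$ Approximation Algorithm

Let $\mathcal U$ be the set of pairs at distance more than $d$ in $G$, and let $\kappa=|\mathcal U|$. We may assume that $\kappa\ge1$ and $d\le n$.

**Theorem 3.1** *For every integer $L\ge2$, a feasible solution of size at most*
$$\frac{2L+1}{L-1}\,\bigl(1+\ln((L+1)\kappa)\bigr)\cdot\mathrm{OPT}$$
*can be found deterministically in time $n^{O(L)}$.*

Since $\kappa<n^2$, Theorem 1.1 follows by taking $L$ to be a large constant and solving instances of bounded size exhaustively.

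We first write a covering program whose variables are small sets of edges. We then bound its value by $(2+1/L)\mathrm{OPT}$. Finally, we round it with a loss that does not depend on $d$.

### 3.1 An LP Formulation over Bundles

Fix any vertex $z$ as the root. The *spoke* of a vertex $x$ is the edge $xz$. It is omitted whenever $x=z$ or $xz\in E$. A *bundle* is a possibly empty set of at most $2L$ non-edges. For $(u,v)\in\mathcal U$ and $-1\le i\le d$, define the following sets of bundles:
$$
\begin{aligned}
A&=\{B:\mathrm{dist}(u,v,G+B)\le d\},\\
P_i&=\{B:\mathrm{dist}(u,z,G+B)\le i\},\\
S_i&=\{B:\mathrm{dist}(z,v,G+B)\le d-1-i\},\\
H_i(u,v)&=A\cup P_i\cup S_i .
\end{aligned}
$$

**Lemma 3.2** *If a family of bundles meets every $H_i(u,v)$, then its union $F$ is feasible.*

**Proof.** Fix $(u,v)$. We are done if the family meets $A$, so suppose it does not. Let $\alpha=\mathrm{dist}(u,z,G+F)$. Since $S_d$ is empty, the family meets $P_d$, and so $\alpha\le d$. It cannot meet $P_{\alpha-1}$, so it meets $S_{\alpha-1}$. Hence $\mathrm{dist}(z,v,G+F)\le d-\alpha$. ∎

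Our linear program has a weight $\lambda_B\ge0$ for each bundle. Writing $\lambda(\cdot)$ for total weight, it reads:
$$
\text{Minimize }\sum_B|B|\,\lambda_B\qquad\text{subject to }\ \lambda(H_i(u,v))\ge1\ \text{ for all }(u,v)\in\mathcal U,\ -1\le i\le d .
$$

### 3.2 The Value of the Program

**Lemma 3.3** *The program has value at most $(2+1/L)\,\mathrm{OPT}$.*

**Proof.** Consider the connected components of the graph formed by the edges of an optimal solution $F^*$ alone. A component $C$ with $k$ edges has at most $k+1$ vertices. It contributes weights as follows, and contributions to the same bundle are added.

- If $k\ge L$, call $C$ *large*. Each edge of $C$ and each spoke of a vertex of $C$ gets weight 1 as a bundle by itself. The cost is at most $2k+1\le(2+1/L)k$.
- If $k<L$, call $C$ *small*. Choose an edge $w_1w_2$ of $C$. For $j=1,2$, give weight $1/2$ to the bundle consisting of the edges of $C$ and the spokes of all its vertices except $w_j$. The cost is at most $2k$.

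Every vertex $x$ of $C$ has the following property.

> (∗) $C$ contributes weight at least 1 to bundles that bring $x$ within distance 2 of $z$. It contributes at least $1/2$ to bundles that bring $x$ within distance 1 of $z$, and at least 1 if $C$ is large.

Fix $(u,v)\in\mathcal U$ and $i$, and take a shortest $u$–$v$ path in $G+F^*$. Let $x$ be the start of its first new edge and $y$ the end of its last new edge. These vertices cut the path into pieces of lengths $\alpha,\mu,\beta$, with $\alpha+\mu+\beta\le d$. The first and last pieces lie in $G$.

If $i\ge\alpha+2$, then (∗) gives $\lambda(P_i)\ge1$. If $d-1-i\ge\beta+2$, it gives $\lambda(S_i)\ge1$. So assume that
$$i\le\alpha+1\qquad\text{and}\qquad d-1-i\le\beta+1.\tag{1}$$
Adding these inequalities shows that $\mu\le3$. Every new edge of the path therefore belongs to the component of $x$ or to that of $y$. There are three cases.

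*The components differ.* Then $\mu=3$, and both inequalities in (1) are equalities. By (∗), one component contributes at least $1/2$ to $P_i$ and the other at least $1/2$ to $S_i$.

*They are the same small component.* Both of its bundles belong to $A$.

*They are the same large component.* If $\mu=1$, the bundle $\{xy\}$ belongs to $A$. Otherwise $d-1\ge\alpha+\beta+1$, so one of the inequalities in (1) is an equality. Then (∗) gives $\lambda(P_i)\ge1$ or $\lambda(S_i)\ge1$. ∎

### 3.3 Rounding

**Proof of Theorem 3.1.** Compute an optimal $\lambda$, and fix a pair $(u,v)\in\mathcal U$. As $i$ increases, $P_i$ grows and $S_i$ shrinks. Divide the range of $i$ into at most $L+1$ intervals on which $\lfloor L\min\{1,\lambda(P_i)\}\rfloor$ is constant.

For each interval $[i_1,i_2]$, form the set $A\cup P_{i_1}\cup S_{i_2}$. It is contained in $H_i(u,v)$ for every $i$ in the interval. Its weight is at least $1-1/L$: either $\lambda(P_{i_1})\ge1$, or the set arises from $H_{i_2}(u,v)$ by removing weight less than $1/L$.

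Over all pairs we obtain at most $(L+1)\kappa$ sets, and $\frac{L}{L-1}\lambda$ hits them fractionally. Apply Lemma 2.1 with cost $|B|$ for the bundle $B$. The union of the chosen bundles is feasible by Lemma 3.2, and Lemma 3.3 gives the bound on its size. ∎

**Remark 3.4** The proof treats each pair separately. Theorem 3.1 therefore holds for any list of $\kappa$ pairs with individual distance bounds.

In a directed graph, give weight 1 to each optimal arc $(x,y)$ and to the arcs $(x,z)$ and $(z,y)$. This costs at most $3\,\mathrm{OPT}$. It is feasible, because either $\mu=1$, or $i\ge\alpha+1$, or $d-1-i\ge\beta+1$. Lemma 3.2 and the rounding are unchanged, so the directed problem has a $(6+\varepsilon)\ln n$-approximation.

## 4 Hardness of the Diameter-$d$ Problem

We now prove Theorem 1.2. Fix $d\ge11$, a small rational $\eta>0$ and a large integer $K$. Put
$$r=\lfloor(d-1)/2\rfloor\ge5,\qquad r'=d-1-r .$$
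Thus $r'=r$ for odd $d$, and $r'=r+1$ for even $d$. We start from a normalized Label Cover instance. Asymptotic notation refers to its size tending to infinity, with $d$, $\eta$ and $K$ fixed.

The graph will contain many vertex pairs $a_p,b_p$, and a satisfying labeling will correspond to a set of edges $a_pb_p$. When the value is small, one family of distance requirements forces many edges of this form. A second family forces equally many edges not of this form.

### 4.1 Tests and Windows

An *item* is a triple $(t,x,\ell)\in\{0,\dots,K\}\times X\times\Sigma$, and $t$ is its *position*. A *test* is a tuple $\tau=(e_0,\dots,e_K)$ of edges with a common endpoint in $Y$. To draw a random test, choose this endpoint from its marginal distribution, and then choose the edges independently conditioned on it.

The item $(t,x,\ell)$ *occurs* in $\tau$ if $x$ is the left endpoint of $e_t$. Its *color* in $\tau$ is then $\pi_{e_t}(\ell)$. An item of position 0 and an item of positive position are *compatible* if they have equal colors in every test in which both occur.

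Let $m$ be the number of items plus the number of tests. It is polynomially related to $N$. Set
$$q=m^{15},\qquad R=m^{110},\qquad s=\Bigl\lceil\frac{800(K-1)}{\eta}\ln m\Bigr\rceil .$$
Let $\mathcal H$ be the family of Lemma 2.3. For large $m$ we have $|\mathcal H|\le m^2e^{s/(K-1)}$.

Make $R$ copies of each item and call them *points*. A point inherits the position and colors of its item. A *window* is a set containing exactly one point of each item.

**Lemma 4.1** *One can construct in polynomial time $(1-1/m)Rq$ windows such that each point lies in at most $q$ of them, and the point–window incidence graph has no cycle of length at most 8.*

**Proof.** We add windows greedily, in the manner of Erdős and Sachs [7]. At each step, every item has at least $R/m$ points that lie in fewer than $q$ windows. At most $4(qm)^3$ points are within incidence distance 6 of a given point. Since $4m(qm)^3<R/m$, we can choose one such point for each item so that the chosen points are pairwise at distance at least 8. Every cycle through the new window has length at least 10. ∎

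From now on, "window" refers to this family. A point is *active* in $(\tau,\omega)$ if it lies in the window $\omega$ and its item occurs in $\tau$. For a uniformly random window and an independent random test, every point $p$ satisfies
$$\Pr[p\in\omega]\le\frac{1+o(1)}R,\qquad\Pr[p\text{ is active in }(\tau,\omega)]\le\frac{1+o(1)}{R|X|}.\tag{2}$$

### 4.2 The Construction

**The core.** Each point $p$ has two *core vertices* $a_p$ and $b_p$. There is a *core edge* $b_pb_{p'}$ whenever $p$ and $p'$ share a window and their items are compatible. No other edge of $G$ joins two core vertices.

**Trials and legs.** A *split* is a prefix or suffix $T$ of $\Sigma$, possibly empty. We create an *A-trial* for every triple $(\tau,\omega,T)$ and a *B-trial* for every quadruple $(\tau,\omega_1,\omega_2,T)$. Each trial is made in $4Rm^2+1$ separate copies. Each copy has a *left terminal* $u_f$ for every $f\in\mathcal H$ and a *right terminal* $v_g$ for every $g\in\mathcal H$.

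Terminals are joined to core vertices by *legs*, which are paths with new inner vertices. A *long* leg has length $r$ at a left terminal and $r'$ at a right terminal. A *short* leg has two fewer edges. Below, $t$ and $\sigma$ denote the position of $p$ and its color in $\tau$.

In an A-trial, for each $p$ active in $(\tau,\omega)$ with $t\ge1$:

- $u_f$ has a long leg to $a_p$ if $\sigma\notin T$ or $f(\sigma)=t$;
- $v_g$ has a long leg to $b_p$ if $\sigma\in T$ or $g(\sigma)=t$.

In a B-trial, for each $p$ active in $(\tau,\omega_1)$:

- $u_f$ has a short leg to $a_p$ if $\sigma\in T$ and $f(\sigma)=t$;
- $v_g$ has a long leg to $a_p$ if $t=0$.

In the same B-trial, for each $p$ active in $(\tau,\omega_2)$:

- $v_g$ has a short leg to $a_p$ if $\sigma\notin T$ and $g(\sigma)=t$;
- $u_f$ has a long leg to $a_p$ if $t=0$.

A left and a right terminal of the same copy of a trial form a *critical pair*.

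**The backbone.** The last part brings all noncritical pairs within distance $d$. To each vertex $w$ created so far, attach a new path of length $r$, called its *antenna*, ending in a vertex $\mathrm{tip}(w)$.

Divide the owners of antennas into *classes*. Each copy of a trial gives two *opposed* classes: its left terminals and its right terminals. All remaining owners form one more class.

- If $d$ is odd, join every two tips unless their owners form a critical pair.
- If $d$ is even, create a *junction* for each unordered pair of classes that are not opposed, equal classes included. Join it to the tips of both classes, and make the junctions a clique. (A similar device appears in [9].)

The tips and junctions, with the edges among them, form the *backbone*. This completes $G$.

There are $O(m^{364})$ copies of trials and $O(m^{728})$ junctions. Each terminal accounts for $O(m)$ vertices. Hence, for large $m$, we have $n\le m^{800}e^{s/(K-1)}$. The construction takes polynomial time, and
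$$\ln n\le\frac{(1+\eta)s}{K-1}.\tag{3}$$

### 4.3 Completeness

**Lemma 4.2** *If the Label Cover instance has value 1, then $\mathrm{OPT}\le(K+1)R|X|$.*

**Proof.** Two tips are within distance $d-2r$ if their owners do not form a critical pair. Otherwise they are within distance $d-2r+1$, through the tip of a core vertex or through two junctions. Each junction is within distance 2 of every backbone vertex, and every vertex other than a junction lies on an antenna. So all noncritical pairs are already within distance $d$.

Take a labeling $\ell(\cdot)$ that satisfies all edges. Call the points of the items $(t,x,\ell(x))$ *chosen*, and add $a_pb_p$ for every chosen $p$. This adds $(K+1)R|X|$ edges. In any $(\tau,\omega)$, exactly one chosen point is active at each position. These points have a common color $\sigma$, which depends only on $\tau$. The one at position 0 is compatible with all the others.

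Consider a critical pair $u_f,v_g$. Put $t=f(\sigma)$ if $\sigma\in T$, and $t=g(\sigma)$ otherwise.

In an A-trial, let $p$ be the chosen active point of position $t$. The two long legs and the edge $a_pb_p$ form a path of length $r+1+r'=d$.

In a B-trial, use $\omega_1$ if $\sigma\in T$ and $\omega_2$ otherwise. Let $p$ and $p'$ be its chosen active points of positions $t$ and 0. One terminal has a short leg to $a_p$, and the other has a long leg to $a_{p'}$. Together with $a_p,b_p,b_{p'},a_{p'}$, these form a path of length $r+r'-2+3=d$. ∎

### 4.4 Soundness

**Lemma 4.3** *If the Label Cover instance has value $O(\log^{-5}m)$ and $m$ is sufficiently large, then $\mathrm{OPT}>4(1-\eta)sR|X|$.*

Fix a set $F$ of at most $4(1-\eta)sR|X|\le Rm^2$ non-edges. We will find a critical pair at distance more than $d$. Throughout this section, distances are taken in $G+F$.

#### 4.4.1 From Terminals to the Core

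The *gadget* of a terminal consists of its legs, its antenna, and the antennas of the inner vertices of its legs. The gadget of a core vertex is its antenna. Each gadget has $O(m)$ edges. Every edge of $G$ is a core edge, a gadget edge or a backbone edge.

The *zone* of a terminal $u$ consists of the non-core vertices of its gadget and the junctions adjacent to $\mathrm{tip}(u)$. A copy of a trial is *intact* if $F$ has no endpoint in the zone of any of its terminals. A vertex lies in zones of at most two classes, so $F$ spoils at most $4Rm^2$ copies. Thus **every trial has an intact copy**.

The *exits* of a terminal are the core ends of its legs and all backbone vertices. The *gain* of an exit is 2 for a short leg, 0 for a long leg, and $-1$ for a backbone vertex.

**Lemma 4.4** *Let $u,v$ be a critical pair of an intact copy, with $\mathrm{dist}(u,v)\le d$. Then $u$ has an exit $c$ and $v$ has an exit $c'$ such that*
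$$\mathrm{dist}(c,c')\le1+\mathrm{gain}(c)+\mathrm{gain}(c').$$
*Moreover, the two gains have nonnegative sum.*

**Proof.** Take a shortest path from the left terminal $u$ to the right terminal $v$. Their zones are disjoint. Let $c$ be the first vertex of the path outside the zone of $u$, and $c'$ the last vertex outside the zone of $v$.

Since the copy is intact, the path leaves the zone of $u$ either by the last edge of a leg or by a backbone edge. In the first case it has used at least $r-\mathrm{gain}(c)$ edges on reaching $c$.

In the second case it has used at least $r'$ edges before that backbone edge. Indeed, within the zone it takes $r$ steps to reach $\mathrm{tip}(u)$ and at least $r+1$ steps to reach any other backbone vertex. For even $d$, all neighbors of $\mathrm{tip}(u)$ lie in the zone. So again at least $r-\mathrm{gain}(c)$ edges precede $c$.

Likewise, at least $r'-\mathrm{gain}(c')$ edges follow $c'$. If $c$ comes no later than $c'$, the inequality follows from $d=r+r'+1$.

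Otherwise $c'c$ is an edge from the zone of $u$ to the zone of $v$. It is a backbone edge, so the path has length at least $2r'+1$. For even $d$ this exceeds $d$. For odd $d$ it equals $d$, but equality requires the edge $\mathrm{tip}(u)\mathrm{tip}(v)$, which is absent. So this case does not occur.

Finally, a gain sum of $-2$ would make a distance negative. A sum of $-1$ would make a core vertex equal to a backbone vertex. ∎

#### 4.4.2 Matched and Marked Points

A vertex of a gadget is *private* if it is neither a core vertex nor a tip. A gadget is *touched* if $F$ has an endpoint at one of its private vertices. Let $J$ consist of $F$ and all edges of touched gadgets. For large $m$ we have $|J|\le Rm^4$.

A *hub* is a backbone vertex or a vertex of $J$-degree more than $m^5$. A *big hub* is a backbone vertex or a vertex of $J$-degree more than $m^{21}$.

The *cell* of a point $p$ is the set of vertices reachable from $a_p$ or $b_p$ along at most two gadget edges. Legs have length at least 3 and antennas have length at least 5. Hence cells are pairwise disjoint and contain no backbone vertex.

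Call $p$ *matched* if $a_pb_p\in F$. Let $F_A$ be the set of these edges, and let $F_B=F\setminus F_A$. Call $p$ *marked* if its cell contains no hub and at least one of the following holds:

1. A path of at most two $J$-edges joins $a_p$ to a hub.
2. $F$ contains an edge $a_pb_{p'}$ with $p'\ne p$.

**Lemma 4.5** *At most $|F_B|$ points are marked.*

**Proof.** Let $\delta(w)$ be the distance in $J$ from $w$ to the set of hubs. Suppose $p$ is marked under condition 1, and take a shortest $J$-path from $a_p$ to a hub. It ends outside the cell of $p$. A path from $a_p$ of at most two edges, all of them gadget edges or edges of $F_A$, stays inside that cell. So our path contains an edge of $F_B$.

Charge $p$ to the first such edge. Both of its ends have $\delta\le2$, and the end with the larger value of $\delta$ lies in the cell of $p$. Thus the edge determines $p$.

If $p$ is marked only under condition 2, charge it to an edge $a_pb_{p'}$ as in that condition. Different points receive different edges. None of these edges was charged earlier, since $\delta(a_p)>2$. ∎

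Let $Z$ be the set of points that are matched or marked. By Lemma 4.5, $|Z|\le|F|$. A *collision* in $(\tau,\omega)$ is a pair of active points of $Z$ with different positions and equal colors.

**Lemma 4.6** *A random pair $(\tau,\omega)$ has a collision with probability $o(1)$.*

**Proof.** By (2), the expected number of active points of $Z$ is at most $5s$. So this number exceeds $s^2$ with probability at most $5/s$.

Fix $\omega$ and positions $t\ne t'$. Let $\Lambda_t(x)$ be the set of labels $\ell$ for which the point of $(t,x,\ell)$ in $\omega$ belongs to $Z$. Label each $x\in X$ with a random member of $\Lambda_t(x)$. For each $y\in Y$, draw an edge $e'=(x',y)$ conditioned on $y$, and label $y$ with the image under $\pi_{e'}$ of a random member of $\Lambda_{t'}(x')$. Use arbitrary labels when a list is empty.

Let $\rho$ be the probability over $\tau$ that at most $s^2$ points of $Z$ are active and positions $t$ and $t'$ collide. Our labeling satisfies a random edge with probability at least $\rho/s^4$. Hence $\rho=O(s^4\log^{-5}m)=o(1)$. Sum over the pairs of positions and average over $\omega$. ∎

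#### 4.4.3 Distances in a Typical Window

A window $\omega$ is *good* if it has the following properties.

- **(G1)** No cell of a point of $\omega$ contains a hub.
- **(G2)** No $b_p$ with $p\in\omega$ is joined by a core edge to a big hub.
- **(G3)** Every $J$-path of at most three edges between core vertices of two different points of $\omega$ has a hub as an inner vertex.
- **(G4)** There are no distinct $p,p'\in\omega$ and $p''\notin\{p,p'\}$ such that $b_pb_{p''}$ is a core edge and $b_{p''}a_{p'}\in F$.

Two windows are *separated* if a big hub lies on every path of length at most 5 that consists of $J$-edges and core edges and joins a core vertex of one window to a core vertex of the other. Paths of length zero are included.

**Lemma 4.7** *A random window is good with probability $1-o(1)$. Two independent random windows are separated with probability $1-o(1)$.*

**Proof.** Outside the backbone there are at most $2R/m$ hubs and at most $2R/m^{17}$ big hubs. Each vertex meets at most $qm=m^{16}$ core edges. By (2), properties (G1) and (G2) each fail with probability $O(1/m)$.

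There are at most $6|J|m^{10}\le6Rm^{14}$ nontrivial $J$-paths with at most three edges and no inner hub. Two points share at most one window, so each such path violates (G3) for at most one window. There are at least $Rm^{15}/2$ windows, so (G3) fails with probability $O(1/m)$.

For (G4), fix the edge $b_{p''}a_{p'}\in F$. If $p''\in\omega$, then $\omega$ is the unique window containing $p'$ and $p''$. Otherwise the incidence graph has a path $p',\omega,p,\omega',p''$. By Lemma 4.1 it has at most one path of length 4 between these ends. So each edge of $F$ violates (G4) for at most two windows, and (G4) fails with probability $o(1)$.

For separation, fix the first window. A vertex that is not a big hub meets at most $2m^{21}$ edges that are $J$-edges or core edges. Paths of at most five such edges that start at the core vertices of the first window and avoid big hubs therefore reach $O(m^{106})$ vertices. By (2), one of them is a core vertex of the second window with probability $O(m^{106}/R)=o(1)$. ∎

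**Lemma 4.8** *Let $\omega,\omega_1,\omega_2$ be good windows, with $\omega_1$ and $\omega_2$ separated.*

*(a) If $p\in\omega$ is unmarked, then $a_p$ is at distance at least 3 from every big hub.*

*(b) If $p\in\omega$ is unmarked, $p'\in\omega\setminus\{p\}$ and $\mathrm{dist}(a_p,a_{p'})\le3$, then $p$ and $p'$ are matched and their items are compatible.*

*(c) If $p\in\omega_1$ and $p'\in\omega_2$, then $\mathrm{dist}(a_p,a_{p'})\ge2$. If both points are unmarked, then $\mathrm{dist}(a_p,a_{p'})\ge6$.*

**Proof.** We first rule out untouched gadgets. Their private vertices have $J$-degree zero, so they are not hubs. A path whose ends are core vertices or hubs can therefore use an untouched gadget only by crossing it between two non-private vertices. Such a crossing contains two whole legs, or a whole antenna including its tip. The path then has length at least 5, and at least 6 if both its ends are core vertices. So none of the paths considered below uses an untouched gadget.

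(a) Suppose a shortest path from $a_p$ to the set of big hubs has length at most 2. It has no backbone edge, since all backbone vertices are big hubs. If all its edges are in $J$, then $p$ is marked, because its cell has no hub by (G1). Otherwise the path consists of an edge $a_pb_{p''}\in F$ followed by a core edge. Since $p$ is unmarked, $p''=p$. This contradicts (G2).

(b) Take a path of length at most 3 from $a_p$ to $a_{p'}$. By (a), it avoids the backbone. If all its edges are in $J$, then (G3) gives an inner hub, and $p$ is marked. So it contains a core edge, and must have the form $a_p,b_{p_1},b_{p_2},a_{p'}$ with its first and last edges in $F$. Since $p$ is unmarked, $p_1=p$. Then (G4) gives $p_2=p'$, and the claim follows.

(c) A path of length at most 5 from $a_p$ to $a_{p'}$ contains a big hub, either because it meets the backbone or because the windows are separated. By (G1), this hub is an inner vertex, so the length is at least 2. If both points are unmarked, (a) puts the hub at distance at least 3 from each end, which is impossible. ∎

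#### 4.4.4 Finding an Unsatisfied Pair

**Proof of Lemma 4.3.** One of $F_A$ and $F_B$ has at most $2(1-\eta)sR|X|$ edges.

**Case 1: $|F_A|\le2(1-\eta)sR|X|$.** By (2) and Markov's inequality, with probability at least $\eta/2$ at most $2s$ matched points are active in a random $(\tau,\omega)$. By Lemmas 4.6 and 4.7, we can fix such a pair with no collision and with $\omega$ good.

Let $\Gamma$ be the set of colors of the active matched points of positive position. Since there is no collision, each $\sigma\in\Gamma$ arises from a single position $\varphi(\sigma)$. Choose a split $T$ with $|\Gamma\cap T|\le s$ and $|\Gamma\setminus T|\le s$. Choose $f\in\mathcal H$ avoiding $\varphi$ on $\Gamma\cap T$, and $g\in\mathcal H$ avoiding $\varphi$ on $\Gamma\setminus T$.

Suppose that $\mathrm{dist}(u_f,v_g)\le d$ in an intact copy of the A-trial $(\tau,\omega,T)$. All legs of this trial are long. By Lemma 4.4, $F$ contains an edge from a leg end $a_p$ of $u_f$ to a leg end $b_{p'}$ of $v_g$. By (G3), $p=p'$. So $p$ is matched, its color $\sigma$ lies in $\Gamma$, and its position is $\varphi(\sigma)$.

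If $\sigma\in T$, the leg of $u_f$ requires $f(\sigma)=\varphi(\sigma)$. If $\sigma\notin T$, the leg of $v_g$ requires $g(\sigma)=\varphi(\sigma)$. Both contradict the choice of $f$ and $g$.

**Case 2: $|F_B|\le2(1-\eta)sR|X|$.** By Lemma 4.5, (2) and Markov's inequality, with probability at least $\eta/2$ at most $2s$ marked points are active in a random $(\tau,\omega)$. Draw $\tau,\omega_1,\omega_2$ independently. Conditioning on $\tau$ and applying Jensen's inequality, the bound holds for both $(\tau,\omega_1)$ and $(\tau,\omega_2)$ with probability at least $\eta^2/4$. By Lemmas 4.6 and 4.7, we can fix such a triple in which neither pair has a collision and the two windows are good and separated.

For $j=1,2$, let $\Gamma_j$ be the set of colors of the marked points of positive position that are active in $(\tau,\omega_j)$. Let $\varphi_j$ give their positions, which are again unique.

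Cut $\Sigma$ into a prefix and a suffix, each containing at most $s$ elements of $\Gamma_1$. One of the two parts contains at most $s$ elements of $\Gamma_2$. Let $T$ be the other part. Then $|\Gamma_1\cap T|\le s$ and $|\Gamma_2\setminus T|\le s$. Choose $f\in\mathcal H$ avoiding $\varphi_1$ on $\Gamma_1\cap T$, and $g\in\mathcal H$ avoiding $\varphi_2$ on $\Gamma_2\setminus T$.

Consider $u_f$ and $v_g$ in an intact copy of the B-trial $(\tau,\omega_1,\omega_2,T)$. By the choice of $f$ and $g$, all their short legs end at unmarked points. If $\mathrm{dist}(u_f,v_g)\le d$, Lemma 4.4 gives two exits of one of the following kinds.

- *Two short legs, with ends at distance at most 5.* One end belongs to $\omega_1$ and the other to $\omega_2$. This contradicts Lemma 4.8(c).
- *Two long legs, with ends at distance at most 1.* This also contradicts Lemma 4.8(c).
- *A short and a long leg, with ends at distance at most 3.* The two points are active in the same $(\tau,\omega_j)$, one at a positive position and the other at position 0. By Lemma 4.8(b), they are matched and compatible, so they form a collision. This contradicts the choice of the triple.
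- *A short leg whose end is within distance 2 of a backbone vertex.* This contradicts Lemma 4.8(a).

In both cases some critical pair is at distance more than $d$, so $F$ is infeasible. ∎

### 4.5 The Gap

**Proof of Theorem 1.2.** By Theorem 2.2 and Lemmas 4.2 and 4.3, it is NP-hard to distinguish instances with $\mathrm{OPT}\le(K+1)R|X|$ from instances with $\mathrm{OPT}>4(1-\eta)sR|X|$. By (3), the ratio of these bounds is
$$\frac{4(1-\eta)s}{K+1}\ \ge\ 4\cdot\frac{1-\eta}{1+\eta}\cdot\frac{K-1}{K+1}\cdot\ln n .$$
This is at least $(4-\varepsilon)\ln n$ when $\eta$ is small enough and $K$ is large enough. ∎

## References

[1] D. Bilò, L. Gualà and G. Proietti. Improved approximability and non-approximability results for graph diameter decreasing problems. *Theoretical Computer Science* 417, 2012.

[2] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014. Conference version of [5].

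[3] V. Chvátal. A greedy heuristic for the set-covering problem. *Mathematics of Operations Research* 4, 1979.

[4] M. Dinitz, G. Kortsarz and R. Raz. Label cover instances with large girth and the hardness of approximating basic $k$-spanner. *ICALP*, 2012.

[5] I. Dinur and D. Steurer. Analytical approach to parallel repetition. arXiv:1305.1979. Full version of [2]; statement numbers refer to this version.

[6] Y. Dodis and S. Khanna. Designing networks with bounded pairwise distance. *STOC*, 1999.

[7] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg* 12, 1963.

[8] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM* 45, 1998.

[9] F. Frati, S. Gaspers, J. Gudmundsson and L. Mathieson. Augmenting graphs to minimize the diameter. *Algorithmica* 72, 2015.

[10] M. Fredman, J. Komlós and E. Szemerédi. Storing a sparse table with $O(1)$ worst case access time. *Journal of the ACM* 31, 1984.

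[11] C.-L. Li, S. T. McCormick and D. Simchi-Levi. On the minimum-cardinality-bounded-diameter and the bounded-cardinality-minimum-diameter edge addition problems. *Operations Research Letters* 11, 1992.

[12] C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM* 41, 1994.

[13] D. Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. *Theory of Computing* 11, 2015.

[14] M. Naor, L. J. Schulman and A. Srinivasan. Splitters and near-optimal derandomization. *FOCS*, 1995.
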